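# A Pseudo Likelihood for Imperfectly Observed Gibbs Fields, and an EM Gibbsian Algorithm Without Simulation.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend pseudo likelihood to imperfectly observed Gibbs fields with finite state spaces and bounded range, and maximize it by an EM algorithm that needs no simulation. Under a regularity condition on one finite window, the estimator is root-$n$ consistent uniformly over boundary conditions and asymptotically normal in every ergodic phase. The algorithm then converges locally, at a geometric rate independent of the volume. No uniqueness or mixing is assumed, for the hidden field or for the conditional one.

We prove the regularity condition at almost every parameter of any identifiable analytic model whose noise is positive and has a detectable state. We also prove it, up to relabelling, at every nonzero coupling for nearest neighbor Ising and Potts fields with unknown sitewise noise of full rank.

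## 1 Introduction.

We study the estimation of a Gibbs field, and of the mechanism that degrades it, from one degraded realization. For perfect observations, Besag's pseudo likelihood [3] is cheap to compute and has a normal limit theory that survives phase transitions ([8], [15]).

For imperfect observations, Younes [21] reviews three general methods: stochastic gradient for the likelihood, the variational estimator, and Chalmond's EM Gibbsian (EMG) algorithm [6]. He notes that pseudo likelihood has no natural extension to this setting. He then asks whether the EMG equations have a unique solution, whether that solution is consistent, and whether the algorithm converges. His answers are local. They assume Dobrushin's condition for the conditional field, and two matrix conditions that are hard to verify.

Later work includes the following (see also the review [20]).

- Comets and Gidas [7] prove consistency of maximum likelihood irrespective of phase transitions.
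- The block likelihoods of [18] are asymptotically efficient under assumptions of correlation decay.
- The limit theorems for the variational estimator in [2] concern complete data.
- Mean field versions of EM are studied in [5] and [10].
- Moment methods treat the planar Ising field with Bernoulli noise [11], and independent Ising samples with a known corruption mechanism [14].

We know of no general method with a proven root-$n$ rate or normal limit in the absence of mixing.

We give such a method for finite state spaces and bounded range. Inside a finite window, the phase and the boundary condition act on the observations only through the law of the hidden sites along the rim, and they act linearly. We treat this law as a free parameter. The resulting contrast is Besag's when there is no noise. Its EM algorithm keeps a pseudo likelihood M-step, while the E-step becomes a finite sum. The results are these.

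1. If the window is *regular* (section 4), the estimator is unique with probability tending to one. It is root-$n$ consistent uniformly over boundary conditions, and asymptotically normal in every ergodic phase. The algorithm converges geometrically from any starting point that fits the data well enough and has rim weights bounded below (Theorem 1).
2. If all large windows are regular, they are asymptotically optimal among estimating equations that are unbiased for every boundary condition (Theorem 2).
3. Large windows are regular at almost every parameter of an identifiable model whose noise is positive and has a *detectable state*. This allows unknown noise and blur (Theorem 3).
4. For unknown sitewise noise of full rank and a nonredundant parametrization, a small explicit window is regular as soon as one extreme coupling is invertible (Theorem 4). This covers Ising and Potts fields at critical points and at phase coexistence.

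Several ideas are borrowed. Likelihoods of short blocks were used for hidden Markov chains in [19], and EM for composite likelihoods in [12]. A free mixing law for incidental parameters goes back to [17], and the projection defining efficient scores is standard [4]. Our central limit argument follows [15] and [8], and the optimality criterion is Godambe's [13]. The algebra in Theorem 4 is a lattice analogue of rank arguments for hidden Markov chains ([1], [16]).

Section 2 fixes the model and section 3 describes the method. Section 4 gives its asymptotic properties, and section 5 verifies regularity.

## 2 Model.

Let $F$ and $F^o$ be finite sets, with $m=|F|\ge2$. The parameter set $\Theta\subset\mathbf R^\nu$ is compact, and the true value $\theta_*$ lies in its interior. The potential and the noise are real analytic functions of $\theta$ on a connected open set containing $\Theta$.

The hidden field $X\in F^{\mathbf Z^d}$ has a real valued, translation invariant potential. There is a finite symmetric set $N\subset\mathbf Z^d\setminus\{0\}$ such that two sites occur in the same term of the potential only if their difference is in $N$. Put $\bar N=N\cup\{0\}$.

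We write $\pi_\theta(x_C|x')$ for the conditional law on a finite set $C$ given $x'$ outside, and $q_\theta(a|x_N)$ for the conditional law at the origin. The set $\mathcal S(\theta)$ of stationary Gibbs fields is nonempty, convex and compact.

Given $X$, the observations $Y_s\in F^o$ are independent with laws $p_\theta(\cdot|X_{s+A})$, where $A$ is a finite set containing $0$. Each entry of $p_\theta$ is either positive for all $\theta$ or zero for all $\theta$. The noise is *sitewise* if $A=\{0\}$. The model of [21] with finite state spaces is the case where $F=F^h\times F^o$ and $Y_s$ is the second coordinate of $X_s$. We fix $r\ge1$ with $N\cup A\subset[-r,r]^d$.

We observe $Y$ on a cube $D$. A law is *admissible* if $X_D$ has law $\pi_{\theta_*}(\cdot|x')$ for an arbitrary, possibly random, boundary condition $x'$. Every Gibbs field for $\theta_*$ is admissible, whether stationary or not. The statistician does not know $x'$.

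The model is *identifiable at* $\theta_*$ if, for $\theta\ne\theta_*$, no element of $\mathcal S(\theta)$ gives $Y$ the same law as an element of $\mathcal S(\theta_*)$.

The letter $c$ denotes positive constants. They may depend on the model, on $\theta_*$ and on the window, but not on $D$ or on the admissible law.

## 3 Pseudo likelihood for partial observations.

### 3.1 EM Gibbsian algorithm.

In the parametric form of [21], one fixes a boundary condition and takes for $\theta_{k+1}$ a maximizer of

$$E_{\theta_k}\Big[\sum_{s\in D}\big(\log q_\theta(X_s|X_{s+N})+\log p_\theta(y_s|X_{s+A})\big)\ \Big|\ Y_D=y\Big].$$

The expectation requires simulation. The fixed point equations can also be degenerate when the noise has to be estimated.

Take $d=1$, spins $\pm1$ with weight $\exp(\beta\sum x_sx_{s+1})$, and $p(y|x)=(1+\rho xy)/2$, where $\beta\neq0$ and $0<\rho<1$. With $v_s=X_{s-1}+X_{s+1}$, the equations are $\phi_1=\phi_2=0$, where

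$$\phi_1=\sum_sE_{\beta,\rho}[v_s(X_s-\tanh\beta v_s)\,|\,y],\qquad \phi_2=\sum_sE_{\beta,\rho}[X_sy_s-\rho\,|\,y].$$

**Proposition 1** *For every $y$, one has $(1-\rho^2)\sinh(4\beta)\,\phi_1=4\rho\,\phi_2$. Hence the Jacobian of the two equations is singular at every solution.*

*Proof.* Put $t_s=\tanh\beta v_s$. Given $y$ and the other spins, $X_s$ has mean $(t_s+\rho y_s)/(1+\rho y_st_s)$. The two summands therefore have conditional means

$$\frac{\rho\, y_sv_s(1-t_s^2)}{1+\rho y_st_s}\qquad\text{and}\qquad\frac{(1-\rho^2)\,y_st_s}{1+\rho y_st_s}.$$

Since $v_s\in\{0,\pm2\}$, we have $v_s(1-t_s^2)=4t_s/\sinh4\beta$. ⋄

So there is one equation for two unknowns, however weak the noise. Theorem 4 will show that the method below is regular for this model.

### 3.2 Window pseudo likelihood.

A *window* is a pair $W=(C,B)$ of finite sets with $0\in C$, $C+\bar N\subset B$ and $C-A\subset B$. We call $C$ the core and $R=(B+A)\setminus C$ the rim. The *standard window* $W_L$ has $C_L=[-L,L]^d$ and $B_L=[-L-5r,L+5r]^d$.

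For $\eta\in F^R$ and $y\in(F^o)^B$, put

$$K_\theta(y|\eta)=\sum_{x_C}\pi_\theta(x_C|\eta)\prod_{s\in B}p_\theta(y_s|x_{s+A}),\qquad x=(x_C,\eta).$$

We discard the patterns $y$ that are impossible for all $\eta$, and view $K_\theta$ as a matrix acting on measures on $F^R$. Under any Gibbs field for $\theta$, the law of $Y_B$ is $K_\theta\lambda$, where $\lambda$ is the law of $X_R$.

Let $S=\{s:s+B\subset D\}$ and $n=|S|$. Let $\hat\psi$ be the empirical law of the patterns $Y_{s+B}$, $s\in S$. The *window pseudo likelihood* is

$$\ell(\theta,\lambda)=\sum_y\hat\psi(y)\log (K_\theta\lambda)(y).\tag{1}$$

The estimator $\hat\theta$ is the first coordinate of any maximizer of $\ell$ over $\theta\in\Theta$ and all probabilities $\lambda$ on $F^R$. If $Y=X$ and $C=\{0\}$, then (1) is Besag's contrast plus a function of $\lambda$ alone.

The following consequence of the compatibility of conditional laws will be used several times.

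**Nesting.** If $s+C\subset C'$ and $s+B\subset B'$, the marginal of $K'_\theta\lambda'$ on $s+B$ is $K_\theta\lambda$. Here $\lambda$ is the law of $X_{s+R}$ under $\lambda'(\eta)\pi_\theta(x_{C'}|\eta)$, and it is smooth in $(\theta,\lambda')$.

### 3.3 The algorithm.

We apply EM [9] to (1). Given $(\theta_k,\lambda_k)$, the E-step computes

$$w_k(x,y)=\hat\psi(y)\,\frac{\lambda_k(x_R)\,\pi_{\theta_k}(x_C|x_R)\prod_{s\in B}p_{\theta_k}(y_s|x_{s+A})}{(K_{\theta_k}\lambda_k)(y)}.$$

The M-step takes for $\lambda_{k+1}$ the $x_R$-marginal of $w_k$, and for $\theta_{k+1}$ a maximizer over $\Theta$ of

$$\sum_{x,y}w_k(x,y)\Big[\log\pi_\theta(x_C|x_R)+\sum_{s\in B}\log p_\theta(y_s|x_{s+A})\Big].$$

When $C=\{0\}$, the first term is an expected single site pseudo likelihood, as in EMG. The data are read once, to form $\hat\psi$. After that, the cost of an iteration does not depend on $n$.

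## 4 Asymptotic properties.

Write $K_*=K_{\theta_*}$, and $\partial_uK_*$ for the derivative in the direction $u\in\mathbf R^\nu$. Let $\Lambda$ be the set of laws of $X_R$ under $\mathcal S(\theta_*)$, and let $\Psi=K_*\Lambda$. Both sets are convex and compact, and their elements have positive entries.

The window is *regular* at $\theta_*$ if:

- i) the rank of $K_\theta$ is constant near $\theta_*$;
- ii) $(\partial_uK_*)\lambda\notin\operatorname{Im}K_*$ for all $u\ne0$ and $\lambda\in\Lambda$;
- iii) if $K_\theta\lambda\in\Psi$ for some $\theta\in\Theta$ and some probability $\lambda$, then $\theta=\theta_*$.

Let $\mathcal Z$ be the space of functions of $y$ that have mean zero under $K_*(\cdot|\eta)$ for every $\eta$. Fix $\lambda_*\in\Lambda$ and put $\psi_*=K_*\lambda_*$. In $L^2(\psi_*)$, the space $\mathcal Z$ is the orthogonal complement of the functions $K_*v/\psi_*$, where $v$ ranges over signed measures.

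Let $g$ be the coordinatewise projection on $\mathcal Z$ of $\nabla_\theta\log K_\theta\lambda_*$ at $\theta_*$, and put $J=\sum_y\psi_*(y)g(y)g(y)^T$. Condition ii) says that $J$ is invertible for each $\lambda_*\in\Lambda$.

**Theorem 1** *Assume that the window is regular at $\theta_*$.*

*a) For every cube $D$, every admissible law and every $t>0$,*

$$P\big(\sqrt n\,|\hat\theta-\theta_*|>t\big)\le c^{-1}e^{-ct^2}.$$

*Moreover, $\hat\theta$ is unique with probability at least $1-c^{-1}e^{-cn}$.*

*b) Let $X$ have an ergodic law in $\mathcal S(\theta_*)$, with rim marginal $\lambda_*$. As $D$ grows, $\sqrt n(\hat\theta-\theta_*)$ converges in law to a centered Gaussian vector with covariance*

$$\Sigma=J^{-1}VJ^{-1},\qquad V=\sum_{s\in B-B}E\big[g(Y_B)\,g(Y_{s+B})^T\big].$$

*c) For each $\delta>0$ there are $\varepsilon,c>0$ such that the following holds with probability at least $1-c^{-1}e^{-cn}$, under every admissible law. Every run of the algorithm with $\min_\eta\lambda_0(\eta)\ge\delta$ and $|K_{\theta_0}\lambda_0-\hat\psi|\le\varepsilon$ satisfies*

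$$|\theta_k-\hat\theta|\le c^{-1}e^{-ck}\quad\text{for all }k.$$

We need two lemmas. Let $\hat\lambda$ be the empirical law of the unobserved patterns $X_{s+R}$, $s\in S$.

**Lemma 1** *For any window and any admissible law,*

$$P\big(\sqrt n\,|\hat\psi-K_*\hat\lambda|>t\big)\le c^{-1}e^{-ct^2}.\tag{2}$$

*For each $\varepsilon>0$ there is $c>0$ such that $P(\operatorname{dist}(\hat\lambda,\Lambda)>\varepsilon)\le c^{-1}e^{-cn}$.*

*Proof.* We have $n(\hat\psi-K_*\hat\lambda)=\sum_{s\in S}\xi_s$, where $\xi_s=\delta_{Y_{s+B}}-K_*(\cdot|X_{s+R})$.

Let $\mathcal F_s$ be generated by $X$ outside $s+C$ and $Y$ outside $s+B$. Because $C-A\subset B$, we have $E[\xi_s|\mathcal F_s]=0$. For the same reason, $\xi_t$ is $\mathcal F_s$-measurable whenever $t+B$ and $s+B$ are disjoint.

Split $S$ into a bounded number of classes, each consisting of positions with disjoint windows. Within a class, the $\xi_s$ are bounded martingale differences in any order. Azuma's inequality and a union bound give (2).

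Now let $f$ be the indicator of a cylinder of $X$. Let $e_f$ be the average, over $s\in S$, of the translates of $f-E_{\theta_*}[f|X_t,t\ne0]$. The same argument shows that $e_f$ is small outside an event of exponentially small probability.

Consider growing cubes and configurations along which $e_f\to0$ for every $f$. Any limit point of their empirical fields is stationary and has the single site conditional laws $q_{\theta_*}$. It therefore belongs to $\mathcal S(\theta_*)$. By compactness, once $D$ is large, the smallness of finitely many $e_f$ forces $\operatorname{dist}(\hat\lambda,\Lambda)\le\varepsilon$. ⋄

**Lemma 2** *Assume that the window is regular. There is $\varepsilon_0>0$ such that, when $\operatorname{dist}(\hat\psi,\Psi)<\varepsilon_0$, the estimator is unique and equals $\vartheta(\hat\psi)$ for a smooth Lipschitz function $\vartheta$. At $\psi_*=K_*\lambda_*\in\Psi$,*

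$$\vartheta'(\psi_*)\,v=J^{-1}\sum_yg(y)v(y).\tag{3}$$

*If also $|K_\theta\lambda-\hat\psi|<\varepsilon_0$, then the gap $\Delta=\max\ell-\ell(\theta,\lambda)$ satisfies*

$$c\,|\theta-\hat\theta|^2\le\Delta,\qquad c\,\Delta\le|\nabla\ell(\theta,\lambda)|^2\le c^{-1}\Delta.\tag{4}$$

*Derivatives in $\lambda$ are taken along measures of mass zero.*

*Proof.* By compactness of $\Psi$, it suffices to work near one point $\psi_*=K_*\lambda_*$.

Let $\mathcal T$ be a complement of $\ker K_*$ in the space of measures of mass zero. By i), for $\theta$ near $\theta_*$ and any probability $\lambda$, there is a unique $\tau=\tau(\theta,\lambda)\in\mathcal T$ such that

$$K_\theta\lambda=K_\theta(\lambda_*+\tau),$$

and $\tau$ is smooth. By ii), the map $(\theta,\tau)\mapsto K_\theta(\lambda_*+\tau)$ is an immersion at $(\theta_*,0)$. Choose a small ball around this point on which the map is injective and $\lambda_*+\tau$ is positive.

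Put $\tilde\ell(\theta,\tau)=\ell(\theta,\lambda_*+\tau)$. When $\hat\psi=\psi_*$, its gradient at $(\theta_*,0)$ vanishes. Its Hessian there is minus the Fisher matrix of an immersed multinomial family, so it is negative definite. After shrinking the ball, $\tilde\ell$ is uniformly strongly concave on it for all $\hat\psi$ near $\psi_*$. The implicit function theorem gives a unique interior maximizer, smooth in $\hat\psi$.

If $K_\theta\lambda$ is close to $\psi_*$, then $\theta$ is close to $\theta_*$, by iii) and compactness. Then $\tau(\theta,\lambda)$ is close to $0$, so $(\theta,\tau)$ is in the ball. This applies to every global maximizer of $\ell$, since its Kullback distance from $\hat\psi$ is at most that of $\psi_*$. Hence the global maximizers all correspond to the maximizer of $\tilde\ell$, which defines $\vartheta$.

The derivative of that maximizer in a direction $v$ is the inverse Fisher matrix applied to the $v$-integral of the score. The scores in $\tau$, together with the constants, span $\mathcal Z^\perp$. Inverting the Fisher matrix by blocks gives (3).

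Strong concavity and smoothness give (4) for $\tilde\ell$. Finally, $\tau(\theta,\lambda+v)=\tau(\theta,\lambda)+v$ for $v\in\mathcal T$. So the differential of $(\theta,\lambda)\mapsto(\theta,\tau)$ is bounded and has a bounded right inverse, and $|\nabla\ell|$ and $|\nabla\tilde\ell|$ are comparable. ⋄

*Proof of Theorem 1.* By Lemma 1, outside an event of probability $c^{-1}e^{-cn}$, both $\hat\psi$ and $K_*\hat\lambda$ lie within $\varepsilon_0$ of $\Psi$. The histogram $K_*\hat\lambda$ is fitted exactly by $(\theta_*,\hat\lambda)$, so $\vartheta(K_*\hat\lambda)=\theta_*$. Therefore

$$\hat\theta-\theta_*=\vartheta(\hat\psi)-\vartheta(K_*\hat\lambda).\tag{5}$$

This identity is what replaces mixing. The histogram $\hat\lambda$ may fluctuate on a scale much larger than $n^{-1/2}$, but its fluctuations do not move the estimator.

To prove a), combine (5), (2) and the Lipschitz bound. Since $\Theta$ is bounded, only $t=O(\sqrt n)$ matters, so the exceptional event is absorbed in the constant.

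To prove b), note that $(X,Y)$ is ergodic, so $\hat\lambda\to\lambda_*$ in probability. By (5), (2), (3) and $g\in\mathcal Z$,

$$\sqrt n(\hat\theta-\theta_*)=J^{-1}n^{-1/2}\sum_{s\in S}g(Y_{s+B})+o_P(1).$$

Fix $a\in\mathbf R^\nu$. Put $\zeta_s=a^Tg(Y_{s+B})$ and $Z=n^{-1/2}\sum_s\zeta_s$. Let $Z_s$ be the part of $Z$ that comes from windows meeting $s+B$. Then $Z_s=O(n^{-1/2})$, the variable $Z-Z_s$ is $\mathcal F_s$-measurable, and $E[\zeta_s|\mathcal F_s]=0$. So $\omega(t)=Ee^{itZ}$ satisfies

$$\omega'(t)=\frac{i}{\sqrt n}\sum_sE\big[\zeta_se^{itZ}(1-e^{-itZ_s})\big]=-t\,E\Big[e^{itZ}\frac1{\sqrt n}\sum_s\zeta_sZ_s\Big]+O(t^2n^{-1/2}).$$

By the ergodic theorem, $n^{-1/2}\sum_s\zeta_sZ_s\to a^TVa$ in $L^1$. Thus $\omega'(t)=-t\,(a^TVa)\,\omega(t)+o(1)$, locally uniformly in $t$, and b) follows.

To prove c), let $\Delta_k$ be the gap at step $k$. For small $\varepsilon$, the Kullback distance of the initial fit from $\hat\psi$ is $O(\varepsilon^2)$, and so is $\Delta_0$. EM does not increase this distance. By Pinsker's inequality, (4) applies at every step, and $\theta_k$ stays close to $\theta_*$.

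Suppose that $\min\lambda_k\ge\delta/2$. Let $Q(\theta,\lambda)$ be the $w_k$-expectation of the complete log likelihood, which the M-step maximizes. At $(\theta_k,\lambda_k)$ it has the same gradient as $\ell$, and its Hessian is bounded on a ball of fixed radius around that point. A small gradient step therefore raises $Q$ by at least $c|\nabla\ell|^2$, and the M-step does at least as well. The increase of $\ell$ is at least that of $Q$, by the EM inequality. With (4), this gives

$$\Delta_{k+1}\le(1-c)\Delta_k.$$

Also, $\lambda_{k+1}(\eta)-\lambda_k(\eta)$ equals $\lambda_k(\eta)$ times the derivative of $\ell$ in the direction $\delta_\eta-\lambda_k$. By (4) it is $O(\sqrt{\Delta_k})$. The total displacement of $\lambda$ is thus $O(\varepsilon)$, which is less than $\delta/2$ for small $\varepsilon$. By induction, the bound $\min\lambda_k\ge\delta/2$ persists. The first inequality in (4) concludes. ⋄

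The starting condition in c) only involves the data. Take $\delta$ smaller than half of every entry of every element of $\Lambda$. By Lemma 1, a fine enough finite grid, independent of $D$, contains a valid starting point with probability exponentially close to one. From such a point, $O(\log n)$ iterations bring the numerical error below $1/n$.

We now let the window grow. The first part of the next statement needs nothing but identifiability.

**Proposition 2** *Assume that the model is identifiable at $\theta_*$.*

*a) For each $\varepsilon>0$ and all large $L$, the estimator based on $W_L$ satisfies $P(|\hat\theta-\theta_*|\ge\varepsilon)\le c^{-1}e^{-cn}$ under every admissible law.*

*b) If i) holds for every $W_L$ and ii) holds for one of them, then all large $W_L$ are regular.*

*Proof.* We claim that, for large $L$, the relation $K_\theta\lambda\in\Psi$ in $W_L$ implies $|\theta-\theta_*|<\varepsilon$.

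Otherwise, take counterexamples $(\theta_L,\lambda_L)$ and pass to a subsequence. Then $\theta_L\to\theta\ne\theta_*$, and the laws $\lambda_L(\eta)\pi_{\theta_L}(x_C|\eta)$ converge locally to a Gibbs field for $\theta$. Its observed law is that of an element of $\mathcal S(\theta_*)$. Averaging over translations gives an element of $\mathcal S(\theta)$ with the same observed law, which contradicts identifiability.

By Lemma 1, $\hat\psi$ is close to $\Psi$ with probability exponentially close to one, and then so is the fitted law. The claim and compactness give a).

For b), let ii) hold in $W_{L_0}$. A failure of ii) means that, for some $\lambda_*\in\Lambda$, $u\neq0$ and $v$ of mass zero,

$$\frac d{dt}\Big|_{t=0}K_{\theta_*+tu}(\lambda_*+tv)=0.\tag{6}$$

By nesting, (6) passes to smaller windows with the same $u$. So ii) holds for all $L\ge L_0$.

The local injectivity in the proof of Lemma 2 used only i) and ii). It gives $\varepsilon>0$ such that iii) holds in $W_{L_0}$ among the $\theta$ with $|\theta-\theta_*|<\varepsilon$. The claim and nesting then give iii) for large $L$. ⋄

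**Theorem 2** *Assume that all large $W_L$ are regular, and that $X$ has an ergodic law in $\mathcal S(\theta_*)$. Then the covariances $\Sigma_L$ of Theorem 1 converge to a matrix $\Gamma$, which is optimal in the following sense.*

*Let $L$ be large. Let $h(\theta,Y_{C_L})\in\mathbf R^\nu$ be continuously differentiable in $\theta$, with mean zero for every $\theta$ and every boundary condition outside $C_L$. If $M=E[\partial_\theta h]$ is invertible at $\theta_*$, then*

$$M^{-1}\operatorname{var}(h)\,M^{-T}\ \ge\ \Gamma/|B_L|.$$

Note that $|B_L|/|C_L|\to1$, and that $h$ need not be a sum of local terms.

*Proof.* Put $\Gamma_L=|B_L|J_L^{-1}$. For $h$ with coordinates in $\mathcal Z$, define its slope

$$\tilde M=\sum_yh(y)\,\nabla_\theta(K_\theta\lambda_*)(y)^T\Big|_{\theta_*}=E[hg^T].$$

When $\tilde M$ is invertible, the matrix Cauchy–Schwarz inequality gives

$$\tilde M^{-1}\operatorname{var}(h)\,\tilde M^{-T}\ge J_L^{-1}.\tag{7}$$

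For $h$ as in the statement, differentiating the identity of zero mean gives $\tilde M=-M$. It remains to show that $\Sigma_L$ has a limit $\Gamma$ with $\Gamma\le\Gamma_L$.

Split $\sum_sg(Y_{s+B_L})$ into $|B_L|$ classes of disjoint windows. The terms in a class are orthogonal, so $V_L\le|B_L|J_L$. This means $\Sigma_L\le\Gamma_L$.

Next, take $L'>L$, and let $h$ be the sum of $g(Y_{s+B_L})$ over the $n'$ positions with $s+C_L\subset C_{L'}$. By nesting, $h$ belongs to the space $\mathcal Z$ of $W_{L'}$. Its slope is $n'J_L$, because $g$ annihilates every variation of the rim law. Apply (7) in $W_{L'}$ and let $L'\to\infty$. For every vector $a$ we obtain

$$\limsup_{L'\to\infty}a^T\Gamma_{L'}a\ \le\ a^T\Sigma_La\ \le\ a^T\Gamma_La.$$

Hence $\Gamma_L$ and $\Sigma_L$ have a common limit $\Gamma$, and $\Gamma\le\Gamma_L$. ⋄

## 5 Regular windows, and examples.

### 5.1 Noise with a detectable state.

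A state $a_0\in F$ is *detectable* if, for each $\theta\in\Theta$, there is a function $f_\theta$ on $F^o$ such that

$$\sum_yf_\theta(y)\,p_\theta(y|x_A)=\mathbf 1\{x_A\equiv a_0\}.$$

Equivalently, the law emitted by the constant patch $a_0$ is not a linear combination of the laws emitted by the other patches. Those other laws may coincide.

Put $C_L^\circ=C_L\setminus(C_L^c+A)$, which contains $C_{L-r}$. Let $\psi^\circ_{\theta,L}$ be the law of $Y_{C_L}$ when $X$ is frozen to $a_0$ outside $C_L^\circ$. This is an ordinary likelihood with a fixed boundary condition.

**Theorem 3** *Assume that all entries of $p_\theta$ are positive and that some state is detectable.*

*a) Either ii) holds for all large $W_L$, or there is $u\ne0$ such that*

$$\max_y|\partial_u\log\psi^\circ_{\theta_*,L}(y)|=O(L^{d-1}).\tag{8}$$

*b) If the model is identifiable at every point, then for Lebesgue almost every $\theta_*$ in the interior of $\Theta$, all large $W_L$ are regular.*

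Alternative (8) says that the log likelihood per site is asymptotically flat at $\theta_*$ in the direction $u$, whatever the data. So ii) can fail for all windows only where the likelihood equations themselves degenerate.

*Proof.* Suppose that (6) holds in $W_L$ with $L>r$, where $\lambda_*$ is the rim marginal of $\pi\in\mathcal S(\theta_*)$. We omit the index $L$. Put

$$\chi_t(x_A)=\sum_yf_{\theta_*}(y)\,p_{\theta_*+tu}(y|x_A),$$

and let $\dot\chi$ be its derivative at $t=0$. The product $\prod_{s\in B\setminus C}\chi_0(X_{s+A})$ is the indicator that $X=a_0$ on $(B+A)\setminus C^\circ$. Let $\kappa>0$ be the probability of this event under $\pi$.

Multiply (6) by $\prod_{s\in B\setminus C}f_{\theta_*}(y_s)$ and sum over these $y_s$. This produces the factors $\chi_t(x_{s+A})$. If they were held at $\chi_0$, the expression being differentiated would be a scalar multiple of $\psi^\circ_{\theta_*+tu}$, with multiplier $\kappa$ at $t=0$. By the product rule, $\partial_u\psi^\circ+\sum_{s\in B\setminus C}\Xi_s$ is therefore proportional to $\psi^\circ$, where

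$$\Xi_s(y)=\kappa^{-1}E_\pi\Big[\dot\chi(X_{s+A})\prod_{s'\in B\setminus C,\ s'\ne s}\chi_0(X_{s'+A})\ \mathbf 1\{Y_C=y\}\Big].$$

Summing over $y$ determines the constant of proportionality, and we get

$$\partial_u\psi^\circ+\sum_{s\in B\setminus C}\Big(\Xi_s-\psi^\circ\sum_y\Xi_s(y)\Big)=0.\tag{9}$$

The configurations contributing to $\Xi_s$ equal $a_0$ on $(B+A)\setminus U_s$, where $U_s=C^\circ\cup(s+A)$. This has three consequences, with distances taken in the sup norm.

- Resetting the sites of $s+A$ to $a_0$ changes the weight of a configuration by a bounded factor, since the potential has bounded range and the noise is positive. The map is at most $m^{|A|}$ to one. So $|\Xi_s|=O(|u|)\,\psi^\circ$, uniformly in $s$, $y$ and $L$.
- If $\operatorname{dist}(s,C)>3r$, the Markov property makes $\Xi_s$ proportional to $\psi^\circ$. Its term in (9) vanishes.
- If $\operatorname{dist}(s,C)\le3r$, then $U_s+N\subset B$. The ratio defining $\Xi_s$ can then be computed from the finite volume law $\pi_{\theta_*}(x_{U_s}|a_0)$, so it does not depend on $\pi$.

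Thus (9) is a linear system in $u$ that depends only on $\theta_*$, $f_{\theta_*}$ and $L$. Let $\mathcal V(\theta_*)$ be the space of its common solutions for all $L>r$. By the first consequence, every $u\in\mathcal V(\theta_*)$ satisfies (8).

If ii) fails for infinitely many $L$, take corresponding unit vectors $u_L$. By nesting, $u_L$ also solves (9) in all smaller windows. Any limit point of the $u_L$ is a nonzero element of $\mathcal V(\theta_*)$. This proves a).

We turn to b). By analyticity, each of the matrices $K_\theta$ has maximal rank outside a null set. So i) holds for all $W_L$ almost everywhere. By Proposition 2, it suffices to prove that $\mathcal V(\theta)=\{0\}$ almost everywhere.

Work in a ball, interior to $\Theta$, on which the matrix $p_\theta$ has maximal rank. Countably many such balls cover almost all of the interior. In such a ball, the pseudo-inverse provides an analytic choice of $f_\theta$, so the coefficients of (9) are analytic.

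Suppose that $\mathcal V(\theta)\ne\{0\}$ on a subset of positive measure. Then all $\nu\times\nu$ minors of the stacked systems (9) vanish identically on the ball. Near a point where the stacked rank is largest, finitely many rows determine $\mathcal V(\theta)$. It is then a smooth family of subspaces of constant positive dimension. Take a nonvanishing vector field in this family, and integrate (8), which is locally uniform in $\theta$, along one of its orbits. We obtain $\theta\ne\theta'$ with

$$\psi^\circ_{\theta,L}\le e^{O(L^{d-1})}\,\psi^\circ_{\theta',L}.\tag{10}$$

Now fix any window, and form $\hat\psi$ from the data in $C_{L-r}$. Write $\Psi(\theta)$ for the set $\Psi$ attached to the parameter $\theta$, and fix $\varepsilon>0$. By Lemma 1, under $\psi^\circ_{\theta',L}$ the histogram is within $\varepsilon$ of $\Psi(\theta')$, except with probability $c^{-1}e^{-cL^d}$. By (10), the same holds with probability tending to one under $\psi^\circ_{\theta,L}$. Under that law, $\hat\psi$ is also within $\varepsilon$ of $\Psi(\theta)$ with probability tending to one.

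So the compact sets $\Psi(\theta)$ and $\Psi(\theta')$ meet, for every window. By compactness, an element of $\mathcal S(\theta)$ and an element of $\mathcal S(\theta')$ have the same observed law. This contradicts identifiability. ⋄

### 5.2 Sitewise noise of full rank.

Here there is no unspecified exceptional set, and the core is a single site.

**Theorem 4** *Let the noise be sitewise, and assume that:*

- *the matrix $P=(p_{\theta_*}(y|a))_{y,a}$ has rank $m$;*
- *for some vertex $z$ of the convex hull of $N$, the $m\times m$ matrix $\pi_{\theta_*}(X_0=a,X_z=b\,|\,x')$ is invertible for every configuration $x'$ of the other sites;*
- *the map $\theta\mapsto(q_\theta,p_\theta)$ is an immersion at $\theta_*$, and no other point of $\Theta$ gives the same pair up to a relabelling of $F$.*

*Then the window $C=\{0\}$, $B=\bar N+\bar N$ is regular at $\theta_*$, and so are all large $W_L$.*

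For a pair potential, the second assumption says that the matrix of Boltzmann weights of the bond $\{0,z\}$ is invertible. In general, it implies the following property.

(∗) Changing $x_z$ alone always changes $q_{\theta_*}(\cdot|x_N)$.

*Proof.* Near $\theta_*$, the noise matrix is injective, and so is $K_\theta$ for any window. This gives i). By nesting, it suffices to prove ii) and iii) for the small window.

Let $\mu$ be the law of $X_B$ under an element of $\mathcal S(\theta_*)$, and put $O=B\setminus\bar N$. Let $M$ be the matrix $\mu(x_N,x_O)$, with rows indexed by $x_N$. Let $Q_a$ be the diagonal matrix with entries $q_{\theta_*}(a|x_N)$. The matrix $\mu(x_0=a,x_N,x_O)$ is then $Q_aM$.

*Step 1: $M$ has full row rank.* Choose a linear form $\varphi$ that is injective on $\mathbf Z^d$ and attains its maximum on $N$ at $z$. For $i\in N$, put $i'=i+z$ if $\varphi(i)>0$, and $i'=i-z$ otherwise. The sites $i'$ are distinct and lie in $O$. List $N$ as $i_1,\dots,i_k$ by nondecreasing $|\varphi|$.

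If $i_j$ and $i'_l$ occur in the same term of the potential, then $l\le j$. Indeed, when $\varphi(i_l)>0$, the relation $i_l+z-i_j\in N$ gives $\varphi(i_j)\ge\varphi(i_l)$, with equality only if $j=l$. The other sign is symmetric.

Freeze $x_0$ and all sites of $O$ other than the $i'_l$. Up to positive row and column factors, the corresponding square submatrix of $M$ is $e^{-H}$, where $H$ is the sum of the terms that meet $N$. Let $H_j$ collect the terms whose first site in our list is $i_j$. Then $H_j$ depends only on $i'_1,\dots,i'_j$ and $i_j,\dots,i_k$. It also contains every term that involves both $i_j$ and $i'_j$.

It follows that $e^{-H}=T_1\cdots T_k$. Here the transfer matrix $T_j$ replaces the coordinate $x_{i_j}$ by $x_{i'_j}$ with weight $e^{-H_j}$, and keeps the other $k-1$ coordinates. Each $T_j$ is block diagonal. Up to positive row and column factors, its blocks are conditional laws of the pair $(X_{i_j},X_{i'_j})$. These are invertible by assumption, which proves the claim.

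*Step 2: condition iii).* Suppose that $P^{\otimes B}\mu=P'^{\otimes B}\mu'$, where $P'$ is the noise matrix of $\theta$ and $\mu'=\lambda(x_R)\,q_\theta(x_0|x_N)$.

Arrange both sides as matrices with rows indexed by $y_z$. By Step 1, the column space on the left is $\operatorname{Im}P$. The one on the right is contained in $\operatorname{Im}P'$. Hence $P'$ has rank $m$, and $P=P'G$ for an invertible matrix $G$ whose columns sum to one. It follows that $\mu'=G^{\otimes B}\mu$.

With primes denoting the matrices attached to $\mu'$, this reads

$$Q'_bM'=G^{\otimes N}\Big(\sum_aG_{ba}Q_a\Big)M\,(G^{\otimes O})^T,\qquad M'=G^{\otimes N}M\,(G^{\otimes O})^T.$$

By Step 1, we may cancel $M(G^{\otimes O})^T$:

$$Q'_b\,G^{\otimes N}=G^{\otimes N}\sum_aG_{ba}Q_a.\tag{11}$$

Entry by entry, (11) says that $q_\theta(\cdot|x'_N)=G\,q_{\theta_*}(\cdot|x_N)$ whenever $\prod_{i\in N}G_{x'_ix_i}\ne0$.

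Suppose that row $b$ of $G$ has nonzero entries in two columns $a_1\ne a_2$. Take $x'_N\equiv b$. For $x_N$, take first the constant $a_1$, and then the same configuration with $a_2$ at $z$. The two resulting identities contradict (∗).

So each row of $G$ has exactly one nonzero entry. Since $G$ is invertible with column sums one, it is a permutation matrix. By (11), $(q_\theta,p_\theta)$ is a relabelling of $(q_{\theta_*},p_{\theta_*})$, and therefore $\theta=\theta_*$.

*Step 3: condition ii).* Suppose that (6) holds, and denote derivatives by dots. Apply at site $z$ a linear form that vanishes on $\operatorname{Im}P$. Only the term with $\dot P$ at $z$ survives, and Step 1 shows that the form also vanishes on $\operatorname{Im}\dot P$. So $\dot P=-P\dot G$ for a matrix $\dot G$ whose columns sum to zero.

Then $\dot\mu=\sum_{s\in B}\dot G_s\mu$, where $\dot G_s$ acts on coordinate $s$. Put $\dot G_N=\sum_{i\in N}\dot G_i$, and define $\dot G_O$ in the same way. We have

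$$\dot M=\dot G_NM+M\dot G_O^T,\qquad \dot Q_bM+Q_b\dot M=\sum_a\dot G_{ba}Q_aM+\dot G_NQ_bM+Q_bM\dot G_O^T.$$

Substituting the first identity in the second and cancelling $M$ gives

$$\dot Q_b-\sum_a\dot G_{ba}Q_a=\dot G_NQ_b-Q_b\dot G_N.$$

The left side is diagonal. For configurations $\tilde x_N$ and $x_N$ that differ only at $z$, the entry on the right is

$$\dot G_{\tilde x_zx_z}\big(q_{\theta_*}(b|x_N)-q_{\theta_*}(b|\tilde x_N)\big).$$

By (∗), all off-diagonal entries of $\dot G$ vanish. Its column sums are zero, so $\dot G=0$. Hence $\dot P=0$ and $\dot Q_b=0$ for all $b$. The immersion assumption gives $u=0$, a contradiction. ⋄

### 5.3 Examples and comments.

1) *Ising and Potts fields.* Take nearest neighbor interactions in any dimension, with any external field. The bond matrix $(e^{\beta\mathbf 1\{a=b\}})$ has eigenvalues $e^\beta-1$ and $e^\beta-1+m$, so it is invertible for every $\beta\ne0$. Once a labelling is fixed, Theorems 1 and 2 apply to the joint estimation of $\beta$, the field and any positive sitewise noise matrix of rank $m$. In the plane, the window of Theorem 4 has 13 sites.

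2) *The two numerical examples of [21].* The first is the Ising field with Bernoulli noise. It is covered by 1), with an unknown flip probability in $(0,1/2)$.

The second has Gaussian noise with unknown means and variances, and EMG failed to converge in several of the reported runs. Record only which of three fixed intervals contains $Y_s$. The probabilities of these intervals determine the mean and variance of a Gaussian law, smoothly. Two distinct Gaussian laws therefore give a noise matrix of rank two, and Theorem 4 applies to the quantized data.

3) *Blur.* Let $F\subset\mathbf R$, and let $Y_s$ be a quantization of $\sum_{t\in A}k_tX_{s+t}+\sigma Z_s$. The $Z_s$ are independent standard Gaussian variables, and the $k_t>0$ and $\sigma>0$ may be unknown.

A nontrivial combination of $j$ distinct Gaussian densities with equal variance has at most $j-1$ zeros. So it cannot integrate to zero on $j$ disjoint intervals. With at least $m^{|A|}$ quantization intervals, the distinct blurred values thus emit linearly independent laws. The largest value comes only from the constant patch $\max F$, which is therefore detectable. Theorem 3 b) applies whenever the model is identifiable.

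4) *Limits of the results.* The cost of an iteration is exponential in the size of the window, and Theorem 3 does not bound that size. Convergence is proved from well fitting starting points, not from arbitrary ones. Theorem 2 compares estimating equations that are unbiased for all boundary conditions; it does not assert that $\Gamma$ is the inverse Fisher information.
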